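\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Om}{\Omega}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Qb}{\overline{Q}_T}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pt}{\partial_t}
\newcommand{\id}{\mathrm{id}}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator{\diver}{div}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
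\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\cost}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\Aad}{\mathcal{A}_{\mathrm{ad}}}

\begin{document}

\title{A Pontryagin maximum principle for strong solutions of the nonlinear compressible Navier-Stokes equations with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Pontryagin maximum principle for distributed control of the nonlinear barotropic compressible Navier-Stokes equations in a smooth bounded three dimensional domain. The states are strong solutions without vacuum on a given time interval, and the data need not be small. The controls belong to $L^r_t(L^q_x)$, $2/r+3/q<1$, and take values in an arbitrary set. A differentiable function of the state is confined to a closed convex set of finite codimension in a Banach space. The multipliers are nontrivial, and the Hamiltonian is minimized at almost every time. Pointwise constraints on the density, the velocity and the velocity gradient are also allowed, provided that the control set is invariant under changes of variables and that the body force and the actuator profile have one spatial derivative. For the linearized equations, under the same codimension condition, we obtain a nontrivial and pointwise-in-time form of the integral-type principle of Doboszczak, Mohan and Sritharan.
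\end{abstract}

\section{Introduction}
\subsection{Governing equations}
Consider a viscous barotropic gas in a bounded, connected open set $\Om\subset\R^3$ with smooth boundary. Fix $T>0$ and put $Q_T=(0,T)\times\Om$ and $\Gamma_T=(0,T)\times\partial\Om$. The density $\rho$ and the velocity $\bu$ obey the \emph{compressible Navier-Stokes} equations
\begin{subequations}\label{NS}
\begin{align}
&\Pt\rho+\diver(\rho\bu)=0,\label{mass}\\
&\rho(\Pt\bu+\bu\cdot\nabla\bu)+\nabla p(\rho)=\diver\St(\nabla\bu)+\rho\bff+\bh,\label{mom}\\
&\bu|_{\Gamma_T}=0,\qquad \rho(0)=\rho_0,\qquad \bu(0)=\bu_0.\label{data}
\end{align}
\end{subequations}
Here $\bff$ is a given body force and $\bh$ is an applied force. In the control problem $\bh=\chi\bU$, where $\bU$ is the \emph{distributed control} and $\chi\in L^\infty(\Om)$ is a fixed actuator profile. The pressure law is any $p\in C^2(0,\infty)$. The viscous stress is
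\[
\St(M)=\mu\Big(M+M^T-\frac23(\operatorname{tr}M)\Id\Big)+\kappa(\operatorname{tr}M)\Id,\qquad \mu>0,\quad\kappa\ge0,
\]
and we write $L\bu=\diver\St(\nabla\bu)=\mu\Delta\bu+(\mu/3+\kappa)\nabla\diver\bu$.

Doboszczak, Mohan and Sritharan \cite{dms} obtained necessary conditions for a state constrained control problem in which \eqref{NS} is replaced by its linearization at a smooth flow. Our aim is to treat \eqref{NS} itself.

\subsection{Notation}
Spaces of functions on $Q_T$ are abbreviated as $L^r_t(L^q_x)$, $C_t(W^{1,q}_x)$ and so on, with $C^1_x=C^1(\Ob)$. We use $(\nabla\bu)_{ij}=\partial_ju_i$, take the divergence of a matrix by rows, and write $\dot\bu=\Pt\bu+\bu\cdot\nabla\bu$. Duality pairings are denoted $\langle\cdot,\cdot\rangle$ and conjugate exponents by a prime. If $\varphi(t)$ is a family of maps of $\Ob$, then $(b\circ\varphi)(t,x)=b(t,\varphi(t,x))$.

Finite positive exponents $q,r$ are fixed with
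\begin{equation}\label{exponents}
\frac2r+\frac3q<1.
\end{equation}
The spaces of forces and of velocities, and the energy space, are
\begin{gather*}
\F=L^r_t(L^q_x),\qquad \E=W^{1,r}_t(L^q_x)\cap L^r_t(W^{2,q}_x\cap W^{1,q}_{0,x}),\\
Y=C_t(L^2_x)\times\big(C_t(L^2_x)\cap L^2_t(H^1_{0,x})\big).
\end{gather*}
We set $\E_0=\{\bw\in\E:\bw(0)=0\}$. The corresponding spaces over $(0,\tau)$ are $\F(\tau)$, $\E(\tau)$ and $\E_0(\tau)$, with $\|\bw\|_{\E(\tau)}=\|\Pt\bw\|_{\F(\tau)}+\|\bw\|_{L^r(0,\tau;W^{2,q}_x)}$. The normal cone to a convex subset $W$ of a Banach space $X$ at $\bar w\in W$ is
\[
N_W(\bar w)=\{a\in X^*:\langle a,w-\bar w\rangle\le0\ \text{for all }w\in W\}.
\]
A map $\Phi$ is called \emph{completely continuous} if $\Phi(x_n)\to\Phi(x)$ in norm whenever $x_n\weak x$ in its domain.

\subsection{Strong solutions of the governing equations}
For the nonlinear system we always assume
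\[
\rho_0\in W^{1,q}_x,\qquad \min_{\Ob}\rho_0>0,\qquad \bu_0\in W^{2,q}_x\cap W^{1,q}_{0,x},\qquad \bff,\bh\in\F.
\]
\begin{definition}
A \emph{strong solution} of \eqref{NS} on $[0,T]$ is a pair $\rho\in C_t(W^{1,q}_x)\cap C^1_t(L^q_x)$, $\bu\in\E$, with $\rho>0$ on $\Qb$, which satisfies \eqref{data} and solves \eqref{mass}, \eqref{mom} almost everywhere.
\end{definition}
Local existence in classes of this kind goes back to Solonnikov \cite{sol}; see \cite{abcf} for a recent account in the heat conducting case. For control purposes we need to know that a solution which exists up to time $T$ survives small rough perturbations of the force.

\begin{theorem}\label{stab}
Strong solutions of \eqref{NS} are unique. Let $(\rho^*,\bu^*)$ be a strong solution on $[0,T]$ with force $\bh^*$. Then there is a closed ball $B\subset\F$ centered at $\bh^*$ such that \eqref{NS} has a strong solution $(\rho,\bu)$ on $[0,T]$ for every $\bh\in B$. Moreover:
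\begin{itemize}
\item[(i)] the map $\bh\mapsto(\rho,\bu)$ is completely continuous from $B$ to $Y$;
\item[(ii)] as $\bh\to\bh^*$ in $\F$, we have $\rho\to\rho^*$ in $C_t(W^{1,q}_x)$, $\bu\to\bu^*$ in $C_t(C^1_x)$ and $\dot\bu\to\dot\bu^*$ in $\F$.
\end{itemize}
\end{theorem}
We prove this in the Appendix.

\subsection{Optimal control problem}
The \emph{cost functional} is
\[
\cost(\rho,\bu,\bU)=G(\rho,\bu)+\frac12\int_{Q_T}|\bU|^2,
\]
where $G:Y\to\R$ is Fr\'echet differentiable. The tracking cost of \cite{dms} corresponds to
\begin{equation}\label{tracking}
G(\rho,\bu)=\frac12\int_{Q_T}\big(|\rho-\rho_d|^2+|\bu-\bu_d|^2\big),\qquad \rho_d,\bu_d\in L^2(Q_T).
\end{equation}
Given an arbitrary nonempty set $\cK\subset L^q(\Om;\R^3)$, the set of controls is
\[
\Uad=\{\bU\in\F:\bU(t)\in\cK\ \text{for a.e. }t\}.
\]
There are two kinds of \emph{state constraints}:
\begin{gather}
F(\rho,\bu)\in W,\label{state}\\
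g_i\big(t,x,\rho(t,x),\bu(t,x),\nabla\bu(t,x)\big)\le0\quad\text{on }\Qb,\qquad i=1,\dots,N.\label{pointwise}
\end{gather}
In \eqref{state}, $X$ is any real Banach space, $F:Y\to X$ is Fr\'echet differentiable, and $W\subset X$ is nonempty, closed and convex. Since $Y$ embeds in $L^2_t(L^2_x)\times L^2_t(H^1_{0,x})$, this includes all the maps $F$ of \cite{dms}, and it also allows terminal constraints. In \eqref{pointwise}, the functions $g_i(t,x,\rho,\bu,M)$ and their first derivatives in $(x,\rho,\bu,M)$ are continuous on $\Qb\times(0,\infty)\times\R^3\times\R^{3\times3}$. Examples are bounds on the density, the pressure, the speed and the viscous stress. We allow $N=0$.

\begin{definition}
The admissible class $\Aad$ consists of the triples $(\rho,\bu,\bU)$ such that $\bU\in\Uad$, the pair $(\rho,\bu)$ is a strong solution of \eqref{NS} on $[0,T]$ with $\bh=\chi\bU$, and \eqref{state}, \eqref{pointwise} hold. An \emph{optimal solution} $(\rho^*,\bu^*,\bU^*)$ is a solution of the problem
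\begin{equation}\label{P}\tag{P}
\text{minimize }\cost(\rho,\bu,\bU)\text{ subject to }(\rho,\bu,\bU)\in\Aad.
\end{equation}
\end{definition}
We do not assume that every control in $\Uad$ produces a strong solution on $[0,T]$. The following notion is taken from Li and Yong \cite[Chapter 4]{ly}.

\begin{definition}
A closed convex set $W\subset X$ has \emph{finite codimension} if, for some (equivalently, every) $w\in W$, the closed linear span of $W-w$ has finite codimension in $X$ and $W-w$ has nonempty interior in that span.
\end{definition}
Closed convex sets with an interior point, nonempty closed convex subsets of $\R^n$, and finite products of such sets have finite codimension.

For incompressible flows, maximum principles with state constraints were developed by Fattorini and Sritharan \cite{fs} and by Wang and Wang \cite{ww}. Pointwise state constraints for parabolic equations, which lead to multipliers that are measures, are treated by Casas \cite{casas}. The role of finite codimension in keeping multipliers away from zero is studied in \cite{ly,llzz}.

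Less is known for compressible flows. Amosova \cite{amosova} studied a one dimensional problem in Lagrangian coordinates, and Chowdhury and Ramaswamy \cite{cr} derived an optimality system for boundary control of linearized two dimensional flow. For the nonlinear three dimensional system, \cite{dms18} proves the existence of optimal controls. The closest result to ours is \cite[Theorem 2.2]{dms}. It concerns the linearized system, with $\cK$ a ball of $L^2_x$, $X^*$ strictly convex and $N=0$. It gives a time-integrated inequality against constant comparison controls, and it does not assert that the multipliers are nonzero. We are not aware of a maximum principle for the nonlinear system in more than one dimension.

Two obstacles to the nonlinear problem are identified in \cite{dms}: controls are discontinuous, and the linearized state is less regular than the flow at which one linearizes. We handle the first by maximal regularity and the second by two devices. For the constraint \eqref{state} we differentiate the state in the weaker norm of $Y$. For \eqref{pointwise} we compare flows particle by particle. Lagrangian coordinates are a well known remedy for the loss of derivatives in \eqref{mass}, see Danchin \cite{danchin}, and linearization in terms of the particle displacement is classical in stability theory \cite{fr}. Diehl, Haubner, Ulbrich and Ulbrich \cite{dhuu} combined a change of variables with maximal regularity to differentiate the control-to-state map of incompressible two-phase flow. The multipliers are produced by rapidly switching controls and Brouwer's theorem, a method found in Warga \cite{warga} and Halkin \cite{halkin}. This replaces the Ekeland argument of \cite{dms} and requires derivatives at the optimal solution only.

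\section{The necessary conditions and main theorems}\label{sec:main}
We begin with a formal derivation for $N=0$. Let $(\rho^*,\bu^*,\bU^*)$ be optimal and put $D=\Pt+\bu^*\cdot\nabla$. With multipliers $\lambda\ge0$ and $a\in X^*$ and adjoint variables $\sigma,\bxi$, the augmented cost is
\[
\lambda\cost+\langle a,F(\rho,\bu)\rangle+\int_{Q_T}\Big(\sigma\big(\Pt\rho+\diver(\rho\bu)\big)+\bxi\cdot\big(\rho\dot\bu+\nabla p(\rho)-L\bu-\rho\bff-\chi\bU\big)\Big).
\]
The linearization of \eqref{NS} at $(\rho^*,\bu^*)$ is the operator $P=(P_1,P_2)$,
\begin{equation}\label{Pdef}
\begin{aligned}
P_1(z,\bv)&=\Pt z+\diver(z\bu^*+\rho^*\bv),\\
P_2(z,\bv)&=\rho^*(D\bv+\bv\cdot\nabla\bu^*)+z(\dot\bu^*-\bff)+\nabla(p'(\rho^*)z)-L\bv.
\end{aligned}
\end{equation}
Set
\begin{equation}\label{ell}
\ell=(\ell_\rho,\ell_\bu)=\lambda G'(\rho^*,\bu^*)+[F'(\rho^*,\bu^*)]^*a\in Y^*.
\end{equation}
Stationarity of the augmented cost in the state gives the adjoint system
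\begin{equation}\label{adj}
\begin{aligned}
&-D\sigma-p'(\rho^*)\diver\bxi+\bxi\cdot(\dot\bu^*-\bff)=-\ell_\rho,\\
&-\rho^*D\bxi+\rho^*(\nabla\bu^*)^T\bxi-\rho^*\nabla\sigma-L\bxi=-\ell_\bu,\\
&\bxi|_{\Gamma_T}=0,\qquad\sigma(T)=0,\qquad\bxi(T)=0.
\end{aligned}
\end{equation}
We interpret it by duality, so that any part of $\ell$ concentrated at $t=T$ acts as terminal data.

\begin{definition}
Let $\cZ$ be the space of pairs $(z,\bv)\in H^1(Q_T;\R\times\R^3)$ with $\bv|_{\Gamma_T}=0$ and $(z,\bv)(0)=0$. A \emph{weak solution} of \eqref{adj} is a pair $\sigma\in L^\infty_t(L^2_x)$, $\bxi\in L^\infty_t(L^2_x)\cap L^2_t(H^1_{0,x})$ such that
\begin{equation}\label{weakadj}
\int_0^T\big(\langle\sigma,P_1(z,\bv)\rangle+\langle\bxi,P_2(z,\bv)\rangle\big)\dd t=-\ell(z,\bv)\qquad\text{for all }(z,\bv)\in\cZ.
\end{equation}
\end{definition}
The part of the \emph{Hamiltonian} which depends on the control is
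\[
\cH(t,\bV)=\int_\Om\Big(\frac\lambda2|\bV|^2-\chi\,\bxi(t)\cdot\bV\Big)\dd x.
\]
Our first main result is the following.

\begin{theorem}\label{main1}
Let $N=0$, let $W$ have finite codimension, and let $(\rho^*,\bu^*,\bU^*)$ be an optimal solution of \eqref{P}. Then there are
\[
\lambda\ge0,\qquad a\in N_W(F(\rho^*,\bu^*)),\qquad \lambda+\|a\|_{X^*}=1,
\]
such that \eqref{adj} has a unique weak solution $(\sigma,\bxi)$, and
\begin{equation}\label{pmp}
\cH(t,\bU^*(t))=\min_{\bV\in\cK}\cH(t,\bV)\qquad\text{for a.e. }t\in(0,T).
\end{equation}
If $\cK=\cK_K:=\{\bV\in L^q_x:\bV(x)\in K\text{ a.e.}\}$ for a set $K\subset\R^3$, then also
\begin{equation}\label{pmpx}
\frac\lambda2|\bU^*|^2-\chi\,\bxi\cdot\bU^*=\min_{\mathbf k\in K}\Big(\frac\lambda2|\mathbf k|^2-\chi\,\bxi\cdot\mathbf k\Big)\qquad\text{a.e. in }Q_T.
\end{equation}
\end{theorem}

The pointwise constraints \eqref{pointwise} call for a different adjoint equation. Their multipliers are measures, whereas the variation of the density at a fixed point involves $\nabla\rho^*$, which is only in $L^q_x$. We therefore let $\bw\in\E_0$ be the variation of the velocity of a fluid \emph{particle}. The displacement $\bet=\cT\bw$ of that particle solves
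\begin{equation}\label{eta}
D\bet=\bw,\qquad\bet(0)=0.
\end{equation}
The density of the particle changes by $-\rho^*\diver\bet$, which is continuous. The variations of $g_i$ and of the momentum balance are
\begin{align}
\delta g_i(\bw)&=\partial_xg_i\cdot\bet-\partial_\rho g_i\,\rho^*\diver\bet+\partial_\bu g_i\cdot\bw+\partial_Mg_i:(\nabla\bw-\nabla\bu^*\nabla\bet),\label{dg}\\
\cL_0\bw&=\rho^*D\bw-L\bw-\diver\Sigma(\bet).\label{L0}
\end{align}
Here the derivatives of $g_i$ are evaluated along the optimal solution, and
\[
\Sigma(\bet)=-\St(\nabla\bu^*\nabla\bet)+\rho^*p'(\rho^*)(\diver\bet)\Id+\big(\St(\nabla\bu^*)-p(\rho^*)\Id\big)\big((\diver\bet)\Id-(\nabla\bet)^T\big).
\]
The control is not differentiable in $x$, so it has to be moved together with the particles. This is possible for the following control sets.

\begin{definition}\label{inv}
The set $\cK$ is \emph{invariant with weight} $\alpha\in\R$ if $\big((\det\nabla\varphi)^{-\alpha}\bV\big)\circ\varphi^{-1}\in\cK$ for every $\bV\in\cK$ and every orientation preserving $C^1$ diffeomorphism $\varphi$ of $\Ob$.
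\end{definition}
Every set $\cK_K$ is invariant with weight $0$. For $1\le s\le q$, the set $\{\bV\in L^q_x:\|\bV\|_{L^s_x}\le R\}$ is invariant with weight $1/s$. The case $s=2$ is the control bound of \cite{dms}. Including the variation of the forces, we put
\begin{equation}\label{Ldef}
\cL\bw=\cL_0\bw-\rho^*\bet\cdot\nabla\bff-\big((1-\alpha)\chi\diver\bet+\bet\cdot\nabla\chi\big)\bU^*.
\end{equation}

\begin{theorem}\label{main2}
Let $W$ have finite codimension, let $\cK$ be invariant with weight $\alpha$, and suppose $\bff\in L^r_t(W^{1,q}_x)$ and $\chi\in C^1(\Ob)$. Let $(\rho^*,\bu^*,\bU^*)$ be an optimal solution of \eqref{P}. Then there are $\lambda\ge0$, $a\in N_W(F(\rho^*,\bu^*))$ and nonnegative Radon measures $\nu_1,\dots,\nu_N$ on $\Qb$ with
\begin{equation}\label{slack}
\lambda+\|a\|_{X^*}+\sum_{i=1}^N\nu_i(\Qb)=1,\qquad\operatorname{supp}\nu_i\subset\{g_i(\cdot,\rho^*,\bu^*,\nabla\bu^*)=0\},
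\end{equation}
and with the following property. There is a unique $\bxi\in L^{r'}_t(L^{q'}_x)$ such that
\begin{equation}\label{adj2}
\begin{aligned}
-\int_{Q_T}\bxi\cdot\cL\bw={}&\ell\big(-\diver(\rho^*\bet),\,\bw-\bet\cdot\nabla\bu^*\big)\\
&+\lambda\Big(\frac12-\alpha\Big)\int_{Q_T}|\bU^*|^2\diver\bet+\sum_{i=1}^N\int_{\Qb}\delta g_i(\bw)\dd\nu_i
\end{aligned}
\end{equation}
for all $\bw\in\E_0$, where $\bet=\cT\bw$ and $\ell$ is given by \eqref{ell}. This $\bxi$ satisfies \eqref{pmp}, and it satisfies \eqref{pmpx} if $\cK=\cK_K$.
\end{theorem}

For bounds on the density, the pair $(\lambda,\bxi)$ which enters the Hamiltonian is itself nontrivial.

\begin{corollary}\label{dens}
In Theorem \ref{main2}, suppose that $X=\{0\}$, $N=2$, $g_1=\rho-\rho_+$ and $g_2=\rho_--\rho$, where the constants $\rho_\pm$ satisfy $\rho_-<\rho_0<\rho_+$ on $\Ob$. Then $(\lambda,\bxi)\ne(0,0)$.
\end{corollary}

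We now return to the linearized problem of \cite{dms}. Let $(\widetilde\rho,\widetilde\bu)$ be a solution of \eqref{mass}, \eqref{mom} with $\bh=0$ which is smooth on $\Qb$, with $\widetilde\rho>0$ on $\Qb$ and $\widetilde\bu|_{\Gamma_T}=0$. Let $\widetilde P$ be the operator \eqref{Pdef} built from $(\widetilde\rho,\widetilde\bu)$. By \cite[Theorem 1.1 and Lemma A.4]{dms}, for $\rho_0\in H^1_x$, $\bu_0\in H^1_{0,x}$ and $\bU\in L^2_t(L^2_x)$, the system $\widetilde P(\rho,\bu)=(0,\bU)$ with the conditions \eqref{data} has a unique solution in the class
\begin{equation}\label{linclass}
\rho\in L^\infty_t(H^1_x)\cap W^{1,\infty}_t(L^2_x),\qquad\bu\in L^\infty_t(H^1_{0,x})\cap L^2_t(H^2_x)\cap H^1_t(L^2_x),
\end{equation}
and bounded sets of controls give bounded sets of solutions.

\begin{theorem}\label{main3}
Consider \eqref{P} for this linearized state equation, with $\chi=1$, $N=0$, and controls in $L^2_t(L^2_x)$ taking values in an arbitrary nonempty set $\cK\subset L^2_x$. If $W$ has finite codimension, then every optimal solution satisfies the conclusions of Theorem \ref{main1}, with $\widetilde P$ in place of $P$ in \eqref{weakadj} and $L^2_x$ in place of $L^q_x$.
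\end{theorem}

\begin{remark}
The adjoint velocity of \cite{dms} is $\widetilde\rho\bxi$ in our notation. When $\cK$ is a ball, integrating \eqref{pmp} in time gives the inequality of \cite[Theorem 2.2]{dms}.

That theorem makes no codimension assumption, but its conclusion is satisfied by zero multipliers. Some assumption on $W$ is needed to exclude them. Take $\rho_0=1$, $\bu_0=0$, $\bff=0$, $\chi=1$, $N=0$ and $\cK=\{\bV\in L^q_x:\|\bV\|_{L^2_x}\le R\}$. Let $X=L^2(Q_T;\R^3)$, $F(\rho,\bu)=\bu$ and $W=\{0\}$. In \eqref{tracking} let $\bu_d=0$ and $\rho_d=1+b$ with $b\in L^2_x\setminus H^1_x$. The only admissible triple is $(1,0,0)$. Condition \eqref{pmp} forces $\bxi=0$, and then \eqref{weakadj} gives $\sigma=\lambda(T-t)b$ and $\nabla\sigma=a\in L^2(Q_T)$. Hence $\lambda=0$ and $a=0$. The same computation applies to the system linearized at $(1,0)$, with zero initial data and $\rho_d=b$.
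\end{remark}

\section{Mathematical preliminaries}
In this section $(\rho^*,\bu^*)$ is any strong solution on $[0,T]$, with force $\bh^*$. The operators $D$, $P$, $\cT$ and $\cL_0$ are built from it as in Section \ref{sec:main}.

We first recall two facts from parabolic theory. The space $\E$ embeds continuously in $C([0,T];B^{2-2/r}_{q,r}(\Om))$ \cite[Theorem III.4.10.2]{amann}. By \eqref{exponents} this Besov space embeds compactly in $C^1_x$. The Aubin-Lions-Simon lemma \cite[Corollary 4]{simon} therefore shows that
\begin{equation}\label{emb}
\E\subset C_t(C^1_x)\quad\text{compactly}.
\end{equation}
Extending $\bw\in\E_0$ by zero to negative times and translating, we also get $\|\bw(t)\|_{C^1_x}\le C\|\bw\|_{\E(t)}$ with $C$ independent of $t$.

\begin{theorem}[Maximal regularity]\label{mr}
Let $\varrho\in C(\Qb)$ be positive and let $0<\tau\le T$. Then $\varrho\Pt-L$ is an isomorphism from $\E_0(\tau)$ onto $\F(\tau)$.
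\end{theorem}
This is the theorem of Denk, Hieber and Pr\"uss \cite[Theorem 2.3]{dhp}, applied to the strongly elliptic operator $-\varrho^{-1}L$ with the Dirichlet condition. Extending right-hand sides by zero, we see that the constant in
\begin{equation}\label{mrest}
\|\bw\|_{\E(\tau)}\le C\|\varrho\Pt\bw-L\bw\|_{\F(\tau)},\qquad\bw\in\E_0(\tau),
\end{equation}
can be taken independent of $\tau$. Since operator inversion is continuous, it can also be taken uniform for $\varrho$ in a compact set of positive functions in $C(\Qb)$.

\begin{lemma}\label{comp}
Let $\varphi_n,\varphi$ be uniformly bi-Lipschitz homeomorphisms of $\Ob$ with $\varphi_n\to\varphi$ uniformly, and let $1\le s<\infty$. Then $\|b\circ\varphi_n\|_{L^s_x}\le C\|b\|_{L^s_x}$, and $b\circ\varphi_n\to b\circ\varphi$ in $L^s_x$, uniformly for $b$ in compact subsets of $L^s_x$. For maps depending continuously on $t$, with hypotheses uniform in $t$, the same holds in $\F$.
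\end{lemma}
\begin{proof}
The bound is the change of variables formula. The convergence is clear for continuous $b$ and extends by density. Strong convergence of uniformly bounded operators is uniform on compact sets.
\end{proof}

For $\bu\in\E$, let $\gamma_{t,s}$ be its flow: $\Pt\gamma_{t,s}(x)=\bu(t,\gamma_{t,s}(x))$ and $\gamma_{s,s}=\id$. The flow of $\bu^*$ is $\gamma^*_{t,s}$.

\begin{lemma}\label{transport}
{\rm(a)} For $\bu\in\E$, equation \eqref{mass} with $\rho(0)=\rho_0$ has a unique solution in $C_t(W^{1,q}_x)\cap C^1_t(L^q_x)$. It is given by
\begin{equation}\label{rhoformula}
\rho(t,\gamma_{t,0}(y))=\frac{\rho_0(y)}{\det\nabla\gamma_{t,0}(y)}=\rho_0(y)\exp\Big(-\int_0^t\diver\bu(s,\gamma_{s,0}(y))\dd s\Big).
\end{equation}
If $|\nabla\bu|\le M_0$, then, with $C$ depending only on $M_0$, $T$ and $\rho_0$,
\begin{equation}\label{gradrho}
\|\nabla\rho(t)\|_{L^q_x}\le C\Big(1+\int_0^t\|\nabla^2\bu\|_{L^q_x}\dd s\Big).
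\end{equation}
{\rm(b)} The solution operator of \eqref{eta} is $\cT b(t,x)=\int_0^tb(s,\gamma^*_{s,t}(x))\dd s$. It is bounded from $C_t(C^1_x)$ to $C^1(\Qb)$, preserves zero boundary values, and satisfies
\[
\|\cT b(t)\|_{W^{k,q}_x}\le C\int_0^t\|b\|_{W^{k,q}_x}\dd s,\qquad k=0,1,2.
\]
\end{lemma}
\begin{proof}
By \eqref{emb} and the no-slip condition, the $\gamma_{t,s}$ are $C^1$ diffeomorphisms of $\Ob$ which fix $\partial\Om$ pointwise. They are jointly $C^1$ in $(t,s,x)$, and $|\nabla\gamma_{t,s}|\le Ce^{M_0T}$. Differentiating the flow equation twice and using Gr\"onwall's lemma, first for a mollified extension of $\bu$, gives $\|\nabla^2\gamma_{t,s}\|_{L^q_x}\le C\|\bu\|_{L^1_t(W^{2,q}_x)}$. As $W^{2,q}_x\subset C^1_x$, composition with $\gamma_{t,s}$ is uniformly bounded on $W^{k,q}_x$ for $k\le2$. This proves (b).

Formula \eqref{rhoformula} is integration along characteristics, and uniqueness follows from the $L^2_x$ estimate for \eqref{mass}. The last expression in \eqref{rhoformula} is continuous in $t$ with values in $W^{1,q}_x$. By Lemma \ref{comp} and the chain rule, so is its composition with $\gamma_{0,t}$. The equation then gives $\Pt\rho\in C_t(L^q_x)$. Differentiating the same expression once in space yields \eqref{gradrho}.
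\end{proof}

The next estimate will give both uniqueness and differentiability. Its right-hand sides are measured in
\[
\G=L^1_t(L^2_x)\times\big(L^1_t(L^2_x)+L^2_t(H^{-1}_x)\big),\qquad\G^*=L^\infty_t(L^2_x)\times\big(L^\infty_t(L^2_x)\cap L^2_t(H^1_{0,x})\big).
\]

\begin{lemma}\label{energy}
Let $(\rho,\bu)$ be a strong solution with any force, and let $c\in L^\infty(Q_T)$. For $(z,\bv)\in\cZ$ put
\begin{align*}
e_1&=\Pt z+\diver(z\bu+\rho^*\bv),\\
\be_2&=\rho(\Pt\bv+\bu\cdot\nabla\bv+\bv\cdot\nabla\bu^*)+z(\dot\bu^*-\bff)+\nabla(cz)-L\bv.
\end{align*}
Then $\|(z,\bv)\|_Y\le C\|(e_1,\be_2)\|_\G$ with $C$ independent of $(z,\bv)$. In particular,
\begin{equation}\label{Pest}
\|(z,\bv)\|_Y\le C\|P(z,\bv)\|_\G\qquad\text{for all }(z,\bv)\in\cZ.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal E=\int_\Om(z^2+\rho|\bv|^2)\dd x$. Testing with $z$ and $\bv$ and using \eqref{mass}, we find
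\begin{align*}
\frac12\mathcal E'+\int_\Om\St(\nabla\bv):\nabla\bv\dd x={}&\int_\Om\Big(-\frac12z^2\diver\bu-\rho(\bv\cdot\nabla\bu^*)\cdot\bv+(c-\rho^*)z\diver\bv\Big)\dd x\\
&-\int_\Om z\bv\cdot(\nabla\rho^*+\dot\bu^*-\bff)\dd x+\langle e_1,z\rangle+\langle\be_2,\bv\rangle.
\end{align*}
The viscous term is at least $\mu\|\nabla\bv\|_{L^2_x}^2$. Let $m(t)=\|\nabla\rho^*+\dot\bu^*-\bff\|_{L^3_x}$, so that $m\in L^2(0,T)$. Since $H^1_{0,x}\subset L^6_x$, the last integral is at most $Cm\|z\|_{L^2_x}\|\nabla\bv\|_{L^2_x}$ in absolute value. For any splitting $\be_2=\be'+\be''$, Young's inequality gives
\[
\mathcal E'+\mu\|\nabla\bv\|^2_{L^2_x}\le C(1+m^2)\mathcal E+C\big(\|e_1\|_{L^2_x}+\|\be'\|_{L^2_x}\big)\mathcal E^{1/2}+C\|\be''\|^2_{H^{-1}_x}.
\]
As $\mathcal E(0)=0$, Gr\"onwall's lemma proves the estimate. For \eqref{Pest}, take $(\rho,\bu)=(\rho^*,\bu^*)$ and $c=p'(\rho^*)$.
\end{proof}

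We now parametrize flows near $(\rho^*,\bu^*)$ by the velocities of their particles. For $\bw\in\E_0$ put
\[
\bet=\cT\bw,\qquad\varphi=\id+\bet,\qquad J=\det\nabla\varphi,\qquad A=(\nabla\varphi)^{-1}.
\]
By Lemma \ref{transport}, there is a closed ball $B_0\subset\E_0$ about $0$ on which $|\nabla\bet|\le1/4$. Let $\bw\in B_0$. Extended by zero, $\bet(t)$ has Lipschitz constant at most $1/4$ on $\R^3$. Hence $\varphi(t)$ is a bi-Lipschitz homeomorphism of $\R^3$ equal to the identity outside $\Om$, and so it restricts to a $C^1$ diffeomorphism of $\Ob$. Let $\psi(t)=\varphi(t)^{-1}$, and define
\begin{gather}
\rho[\bw]=(\rho^*/J)\circ\psi,\qquad\bu[\bw]=(\bu^*+\bw)\circ\psi,\label{param}\\
\cN(\bw)=\rho^*D(\bu^*+\bw)-\diver\Big(\big[\St(\nabla(\bu^*+\bw)A)-p(\rho^*/J)\Id\big]JA^T\Big).\label{Ndef}
\end{gather}

\begin{lemma}\label{change}
Let $\bw\in B_0$ and $(\rho,\bu)=(\rho[\bw],\bu[\bw])$.
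\begin{itemize}
\item[(a)] The pair $(\rho,\bu)$ has the regularity and positivity of a strong solution, and it satisfies \eqref{mass} and \eqref{data}. The flow of $\bu$ is $\gamma_{t,0}=\varphi(t)\circ\gamma^*_{t,0}$, and
\begin{equation}\label{chain}
\dot\bu\circ\varphi=D(\bu^*+\bw),\qquad(\nabla\bu)\circ\varphi=\nabla(\bu^*+\bw)A.
\end{equation}
On any time interval, \eqref{mom} is equivalent to
\begin{equation}\label{lagmom}
\cN(\bw)=\rho^*(\bff\circ\varphi)+J(\bh\circ\varphi).
\end{equation}
\item[(b)] The map $\cN$ is $C^1$ from the interior of $B_0$ to $\F$, and $\cN'(0)=\cL_0$.
\item[(c)] If $\bw_n\weak\bw$ in $B_0$, then $\varphi_n\to\varphi$ and $\bu[\bw_n]\to\bu$ in $C_t(C^1_x)$, $\psi_n\to\psi$ and $\rho[\bw_n]\to\rho$ uniformly, and $\cN(\bw_n)\to\cN(\bw)$ in distributions.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{transport}, $\varphi\in C^1(\Qb)\cap L^\infty_t(W^{2,q}_x)$. The same is true of $\psi$, because $\nabla\psi=A\circ\psi$. Since $\nabla(\bu^*+\bw)$ is bounded, the chain rule gives $\bu\in\E$. Also $\bu(0)=\bu_0$, because $\bet(0)=0$. The identity $D\varphi=\bu^*+\bw=\bu\circ\varphi$ gives \eqref{chain} and the formula for the flow. That formula implies
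\[
\rho(t,\gamma_{t,0})\det\nabla\gamma_{t,0}=\rho^*(t,\gamma^*_{t,0})\det\nabla\gamma^*_{t,0}=\rho_0.
\]
Thus $\rho$ is the solution of \eqref{mass} provided by Lemma \ref{transport}. Finally, \eqref{chain} and the Piola identity $\diver(JA^T)=0$ yield
\[
\cN(\bw)=J\,\big(\rho\dot\bu+\nabla p(\rho)-L\bu\big)\circ\varphi,
\]
and \eqref{lagmom} follows.

(b) The space $\mathbb A=L^\infty_t(W^{1,q}_x)$ is a Banach algebra of bounded functions. Let $\beta$ be a $C^2$ function of finitely many variables, and let $b\in\mathbb A$ take values in a compact subset of its domain. As $b_1\to b$ in $\mathbb A$, the identity
\[
\nabla\big(\beta'(b_1)-\beta'(b)\big)=\big(\beta''(b_1)-\beta''(b)\big)\nabla b_1+\beta''(b)\nabla(b_1-b)
\]
shows that $\beta'(b_1)\to\beta'(b)$ in $\mathbb A$. By Taylor's formula, $b\mapsto\beta(b)$ is then $C^1$ in $\mathbb A$. The map $\bw\mapsto\nabla\bet$ is bounded and linear from $\E_0$ to $\mathbb A$. So $J$, $A$ and $p(\rho^*/J)$ are $C^1$ functions of $\bw$ with values in $\mathbb A$. Multiplication is bounded from $\mathbb A\times L^r_t(W^{1,q}_x)$ to $L^r_t(W^{1,q}_x)$, and hence $\cN$ is $C^1$. At $\bw=0$ the derivatives of $J$ and $A$ are $\diver\bet$ and $-\nabla\bet$. Inserting them in \eqref{Ndef} gives \eqref{L0}.

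(c) By \eqref{emb} and Lemma \ref{transport}, $\bw_n\to\bw$ and $\bet_n\to\bet$ in $C_t(C^1_x)$. Hence $\psi_n$, $J_n$ and $A_n$ converge uniformly, while $\Pt\bw_n\weak\Pt\bw$ in $\F$. The claims follow from \eqref{param}, \eqref{Ndef} and \eqref{chain}.
\end{proof}

\begin{lemma}\label{iso}
The operator $\cL_0:\E_0\to\F$ is an isomorphism. So is the operator $\cL$ in \eqref{Ldef}, if $\bff\in L^r_t(W^{1,q}_x)$, $\chi\in C^1(\Ob)$ and $\bU^*\in\F$.
\end{lemma}
\begin{proof}
Write either operator as $\rho^*\Pt-L+\mathcal R$. We have
\[
\|\bw(t)\|_{C^1_x}+\|\bet(t)\|_{W^{2,q}_x}\le C\|\bw\|_{\E(t)},\qquad
\|\Sigma(\bet)(t)\|_{W^{1,q}_x}\le C\big(1+\|\bu^*(t)\|_{W^{2,q}_x}\big)\|\bet(t)\|_{W^{2,q}_x}.
\]
The additional terms in \eqref{Ldef} are bounded in $L^q_x$ by $C(\|\nabla\bff(t)\|_{L^q_x}+\|\bU^*(t)\|_{L^q_x})\|\bet(t)\|_{C^1_x}$. In both cases, therefore, $\|\mathcal R\bw(t)\|_{L^q_x}\le m(t)\|\bw\|_{\E(t)}$ with $m\in L^r(0,T)$. If $(\rho^*\Pt-L+s\mathcal R)\bw=\be$ with $0\le s\le1$, then \eqref{mrest} gives
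\[
\|\bw\|^r_{\E(t)}\le C\|\be\|_\F^r+C\int_0^tm(\tau)^r\|\bw\|^r_{\E(\tau)}\dd\tau.
\]
By Gr\"onwall's lemma, $\|\bw\|_\E\le C\|\be\|_\F$ uniformly in $s$. Theorem \ref{mr} and the method of continuity finish the proof.
\end{proof}

Returning to the Eulerian variables costs one derivative, which the space $Y$ can afford.

\begin{lemma}\label{back}
The map $\bw\mapsto(\rho[\bw],\bu[\bw])$ from $B_0$ to $Y$ is Fr\'echet differentiable at $0$. Its derivative is $\bw\mapsto(-\diver(\rho^*\bet),\,\bw-\bet\cdot\nabla\bu^*)$.
\end{lemma}
\begin{proof}
Let $\e=\|\bw\|_\E\to0$. We have $\psi-\id=-\bet\circ\psi=-\bet+O(\e^2)$ uniformly, and this map has Lipschitz constant at most $1/3$ in $x$. So the maps $\psi_s=\id+s(\psi-\id)$, $0\le s\le1$, are uniformly bi-Lipschitz homeomorphisms of $\Ob$. For $b\in H^1_x$,
\[
b\circ\psi-b=\int_0^1(\psi-\id)\cdot(\nabla b)\circ\psi_s\dd s.
\]
By Lemma \ref{comp},
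\[
\|b\circ\psi-b\|_{L^2_x}\le C\e\|b\|_{H^1_x},\qquad\|b\circ\psi-b+\bet\cdot\nabla b\|_{L^2_x}=o(\e),
\]
the second relation being uniform for $b$ in compact subsets of $H^1_x$. Consequently, if $b_1=O(\e)$ in $H^1_x$ and $b_2=O(\e^2)$ in $L^2_x$, then
\begin{equation}\label{expand}
(b+b_1+b_2)\circ\psi=b+b_1-\bet\cdot\nabla b+o(\e)\quad\text{in }L^2_x.
\end{equation}
By \eqref{param} and \eqref{chain}, the functions $\rho[\bw]$, $\bu[\bw]$ and $\nabla\bu[\bw]$ have this form, with $(b,b_1)$ equal respectively to
\[
(\rho^*,-\rho^*\diver\bet),\qquad(\bu^*,\bw),\qquad(\nabla\bu^*,\nabla\bw-\nabla\bu^*\nabla\bet).
\]
In the first two cases $b\in C_t(H^1_x)$ and $b_1=O(\e)$ in $L^\infty_t(H^1_x)$, so \eqref{expand} is uniform in $t$. In the third case $b\in L^2_t(H^1_x)$ and $b_1=O(\e)$ in $L^2_t(H^1_x)$, so \eqref{expand} holds in $L^2_t(L^2_x)$ by dominated convergence. In that case $b_1-\bet\cdot\nabla b=\nabla(\bw-\bet\cdot\nabla\bu^*)$, as required.
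\end{proof}

The proof of Theorem \ref{stab} in the Appendix uses only the results above. With that theorem in hand, we differentiate the state with respect to the force and solve the adjoint system.

\begin{theorem}\label{sens}
The map $\bh\mapsto(\rho,\bu)$ of Theorem \ref{stab} is Fr\'echet differentiable at $\bh^*$ as a map into $Y$; call its derivative $S_0$. For every $\ell\in Y^*$, the system \eqref{adj} has a unique weak solution $(\sigma,\bxi)$, and
\begin{equation}\label{dual}
\ell(S_0\be)=-\int_{Q_T}\bxi\cdot\be\qquad\text{for all }\be\in\F.
\end{equation}
\end{theorem}
\begin{proof}
The difference $(z,\bv)=(\rho-\rho^*,\bu-\bu^*)$ belongs to $\cZ$ and satisfies $P(z,\bv)=(0,\bh-\bh^*)-\mathbf R$, where
\[
\mathbf R=\Big(\diver(z\bv),\ \rho^*\bv\cdot\nabla\bv+z(\dot\bu-\dot\bu^*)+\nabla\big(p(\rho)-p(\rho^*)-p'(\rho^*)z\big)\Big).
\]
We estimate $\diver(z\bv)$ and $\rho^*\bv\cdot\nabla\bv$ in $L^2_t(L^2_x)$, and the other two terms in $L^2_t(H^{-1}_x)$. Using $H^1_{0,x}\subset L^6_x$ and $L^{6/5}_x\subset H^{-1}_x$, we get for $\bh$ near $\bh^*$
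\[
\|\mathbf R\|_\G\le C\big(\|z\|_{C_t(W^{1,q}_x)}+\|\bv\|_{L^\infty(Q_T)}+\|\dot\bu-\dot\bu^*\|_\F\big)\|(z,\bv)\|_Y.
\]
The bracket tends to zero by Theorem \ref{stab}(ii). Hence \eqref{Pest} gives $\|(z,\bv)\|_Y\le C\|\bh-\bh^*\|_\F$, and then
\begin{equation}\label{Plin}
P(z,\bv)=(0,\bh-\bh^*)+o(\|\bh-\bh^*\|_\F)\quad\text{in }\G.
\end{equation}

Taking $\bh=\bh^*+\e\be$ and dividing by $\e$, we see that the closure of $P\cZ$ in $\G$ contains $\{0\}\times\F$. It therefore contains every element of $\G$ with first component zero. For $b\in C_c^\infty(Q_T)$, the function $z=\rho^*\cT(b/\rho^*)$ satisfies $(z,0)\in\cZ$ and $P_1(z,0)=b$. It follows that $P\cZ$ is dense in $\G$. By \eqref{Pest}, $P^{-1}$ extends to a bounded operator $S:\G\to Y$. Applying $S$ to \eqref{Plin} proves differentiability, with $S_0\be=S(0,\be)$. By density, \eqref{weakadj} is equivalent to $(\sigma,\bxi)=-S^*\ell$ in $\G^*$. This gives existence, uniqueness and \eqref{dual}.
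\end{proof}

The last ingredient is a multiplier rule, proved by the classical method mentioned in the Introduction. The weight $j$ will account for the Jacobian in the control cost.

\begin{theorem}\label{rule}
Let $r_0,q_0\in[2,\infty)$, $\cK\subset L^{q_0}_x$, and $\mathcal U=\{\bV\in L^{r_0}_t(L^{q_0}_x):\bV(t)\in\cK\text{ a.e.}\}$. Let $B$ be a closed ball of $L^{r_0}_t(L^{q_0}_x)$ centered at $\bU^*\in\mathcal U$, and let $\cC$ be a closed convex set of finite codimension in a Banach space $Z$. Let
\[
\Phi_0:B\to\R,\qquad\Phi:B\to Z,\qquad j:B\to C(\Qb)
\]
be completely continuous and Fr\'echet differentiable at $\bU^*$, with $j(\bU^*)=1$ and $\Phi(\bU^*)\in\cC$. Suppose that $\bU^*$ minimizes
\[
I(\bV)=\Phi_0(\bV)+\frac12\int_{Q_T}j(\bV)|\bV|^2
\]
over $\{\bV\in\mathcal U\cap B:\Phi(\bV)\in\cC\}$. With derivatives taken at $\bU^*$, put
\begin{align*}
d_0(\bV)&=\Phi_0'(\bV-\bU^*)+\frac12\int_{Q_T}\big(j'(\bV-\bU^*)\,|\bU^*|^2+|\bV|^2-|\bU^*|^2\big),\\
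d_1(\bV)&=\Phi'(\bV-\bU^*).
\end{align*}
Then there are $\lambda\ge0$ and $a\in N_\cC(\Phi(\bU^*))$, not both zero, such that
\begin{equation}\label{ruleineq}
\lambda d_0(\bV)+\langle a,d_1(\bV)\rangle\ge0\qquad\text{for all }\bV\in\mathcal U.
\end{equation}
\end{theorem}
\begin{proof}
After translations, $I(\bU^*)=0$ and $\Phi(\bU^*)=0\in\cC$. Write $Z=Z_0\oplus Z_1$, where $Z_0$ is the closed span of $\cC$ and $\dim Z_1<\infty$. Let $\Pi:\R\times Z\to Z_1$ be the projection along $\R\times Z_0$; we regard $Z_1$ as a subspace of $\R\times Z$. Let $\cC^\circ$ be the interior of $\cC$ in $Z_0$, let $d=(d_0,d_1)$, and put
\[
\cD=\operatorname{conv}\{d(\bV):\bV\in\mathcal U\},\qquad\cO=(-\infty,0)\times\cC^\circ.
\]
Then $0=d(\bU^*)\in\cD$, and $\cO$ is nonempty, convex and open in $\R\times Z_0$.

If $0$ is not an interior point of $\Pi\cD$ in $Z_1$, some nonzero functional on $Z_1$ is nonnegative on $\Pi\cD$. Extend it by zero on $Z_0$ to get $a$, and take $\lambda=0$. We may therefore assume that $0$ is an interior point. Choose a simplex in $\Pi\cD$ containing $0$ in its interior, and lift its vertices to $\cD$. This gives a closed ball $B'\subset Z_1$ about $0$ (a point if $Z_1=\{0\}$), controls $\bV_1,\dots,\bV_m\in\mathcal U$, and affine functions $\theta_i\ge0$ on $B'$ with sum $1$, such that
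\begin{equation}\label{lift}
\hat d(y):=\sum_{i=1}^m\theta_i(y)d(\bV_i)\qquad\text{satisfies}\qquad\Pi\hat d(y)=y\quad\text{for }y\in B'.
\end{equation}

\emph{Step 1: $\cD\cap\cO=\emptyset$.} Suppose that $\bar d\in\cD\cap\cO$. For small $s>0$, replace $B'$ by $sB'$ and $\hat d(y)$ by $(1-s)\bar d+s\hat d(y/s)$, enlarging the list of controls. Then \eqref{lift} still holds, and in addition $\hat d(y)-y\in\cO$ for all $y\in B'$.

Let $0<\e<1$ and $n\in\mathbb N$. Divide $(0,T)$ into $n$ equal intervals, and divide each of them into consecutive pieces of relative lengths $\e\theta_1(y),\dots,\e\theta_m(y),1-\e$. Let $\Delta^n_i(y)$ be the union of the $i$-th pieces, $i\le m$. Define $\bV^n_y=\bV_i$ on $\Delta^n_i(y)$ and $\bV^n_y=\bU^*$ at all other times. Then $\bV^n_y\in\mathcal U$, and $y\mapsto\bV^n_y$ is norm continuous. For every $b\in L^1(0,T)$,
\begin{equation}\label{average}
\int_{\Delta^n_i(y)}b\dd t\to\e\theta_i(y)\int_0^Tb\dd t\qquad\text{as }n\to\infty,\text{ uniformly in }y.
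\end{equation}
Indeed, this is clear for continuous $b$ and extends by density. In particular,
\[
\|\bV^n_y-\bU^*\|^{r_0}\to\e\sum_i\theta_i(y)\|\bV_i-\bU^*\|^{r_0}
\]
uniformly in $y$. So $\bV^n_y\in B$ for all $y$, once $\e$ is small and then $n$ is large.

If $y_n\to y$, then \eqref{average} gives $\bV^n_{y_n}\weak\bV_y:=\bU^*+\e\sum_i\theta_i(y)(\bV_i-\bU^*)$. By complete continuity and \eqref{average} again, $(I,\Phi)(\bV^n_{y_n})$ converges to
\[
\Psi_\e(y)=\Big(\Phi_0(\bV_y)+\frac12\int_{Q_T}j(\bV_y)\Big[|\bU^*|^2+\e\sum_i\theta_i(y)\big(|\bV_i|^2-|\bU^*|^2\big)\Big],\ \Phi(\bV_y)\Big).
\]
Since $B'$ is compact and $\Psi_\e$ is continuous, $(I,\Phi)(\bV^n_y)\to\Psi_\e(y)$ uniformly in $y$. Differentiability at $\bU^*$ gives $\Psi_\e=\e\hat d+o(\e)$ uniformly on $B'$. Choosing $\e$ and then $n$, we can thus make the continuous map $\Psi(y)=\e^{-1}(I,\Phi)(\bV^n_y)$ as uniformly close to $\hat d$ as we wish.

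The set $\{\hat d(y)-y:y\in B'\}$ is a compact subset of $\cO$. We may therefore arrange that, for all $y\in B'$,
\[
y-\Pi\Psi(y)=\Pi(\hat d(y)-\Psi(y))\in B',\qquad\Psi(y)-\Pi\Psi(y)\in\cO.
\]
By Brouwer's theorem the map $y\mapsto y-\Pi\Psi(y)$ has a fixed point. At that point $\Pi\Psi(y)=0$, so $\Psi(y)\in\cO$. This means that $I(\bV^n_y)<0$ and $\Phi(\bV^n_y)\in\e\cC\subset\cC$, contradicting the minimality of $\bU^*$.

\emph{Step 2: separation.} The convex set $\cD-\cO$ does not contain $0$. It has nonempty interior in $\R\times Z$. To see this, fix $\omega\in\cO$ and a small $s>0$. For $y\in B'$ and small $y_0\in\R\times Z_0$,
\[
-\omega+y_0+sy=s\hat d(y)-\big[\omega-y_0+s(\hat d(y)-y)\big]\in\cD-\cO.
\]
By the Hahn-Banach theorem, some nonzero $(\lambda,a)\in\R\times Z^*$ is nonnegative on $\cD-\cO$. Since $\cC^\circ$ is dense in $\cC$,
\[
\lambda d_0(\bV)+\langle a,d_1(\bV)\rangle\ge\lambda\tau+\langle a,c\rangle\qquad\text{for }\bV\in\mathcal U,\ \tau\le0,\ c\in\cC.
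\]
The choice $\bV=\bU^*$ gives $\lambda\ge0$ and $a\in N_\cC(0)$. The choice $\tau=0$, $c=0$ gives \eqref{ruleineq}.
\end{proof}

\section{Proof of the Pontryagin maximum principle}
In each case we verify the hypotheses of Theorem \ref{rule} and rewrite \eqref{ruleineq} by means of the adjoint state.

\begin{proof}[Proof of Theorem \ref{main1}]
Apply Theorem \ref{stab} with $\bh^*=\chi\bU^*$. For $\bV$ in a small closed ball of $\F$ about $\bU^*$, let $(\rho,\bu)$ be the strong solution with force $\chi\bV$, and put
\[
\Phi_0(\bV)=G(\rho,\bu),\qquad\Phi(\bV)=F(\rho,\bu),\qquad j=1,\qquad\cC=W.
\]
These maps are completely continuous by Theorem \ref{stab}(i), and they are differentiable at $\bU^*$ by Theorem \ref{sens}. Every competitor in Theorem \ref{rule} gives a triple in $\Aad$ with cost $I(\bV)$. We obtain $(\lambda,a)\ne0$, which we normalize. With $\ell$ as in \eqref{ell}, inequality \eqref{ruleineq} reads
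\[
\ell\big(S_0(\chi(\bV-\bU^*))\big)+\frac\lambda2\int_{Q_T}\big(|\bV|^2-|\bU^*|^2\big)\ge0.
\]
By \eqref{dual}, this is
\begin{equation}\label{integral}
\int_0^T\big(\cH(t,\bV(t))-\cH(t,\bU^*(t))\big)\dd t\ge0\qquad\text{for all }\bV\in\Uad.
\end{equation}

Let $\{\bV_n\}$ be a countable dense subset of $\cK$. In \eqref{integral} take the control equal to $\bV_n$ on an arbitrary measurable set of times and to $\bU^*$ elsewhere. This gives $\cH(t,\bV_n)\ge\cH(t,\bU^*(t))$ for all $n$ and all $t$ outside one null set. Since $\cH(t,\cdot)$ is continuous on $L^q_x$ for almost every $t$, \eqref{pmp} follows. If $\cK=\cK_K$, we may instead replace $\bU^*$ by a constant $\mathbf k\in K$ on an arbitrary measurable subset of $Q_T$. Letting $\mathbf k$ run through a countable dense subset of $K$ proves \eqref{pmpx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
For $\bw\in B_0$ and $\bV\in\F$, define
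\[
\mathcal M(\bw,\bV)=\cN(\bw)-\rho^*(\bff\circ\varphi)-J^{1-\alpha}(\chi\circ\varphi)\bV.
\]
By Lemma \ref{change}(a), $\mathcal M(\bw,\bV)=0$ exactly when $(\rho[\bw],\bu[\bw])$ is a strong solution for the control
\begin{equation}\label{moved}
\bU=(J^{-\alpha}\bV)\circ\psi.
\end{equation}
The point of \eqref{moved} is that $\mathcal M$ contains no composition of the rough function $\bV$ with $\varphi$.

Let $\bw_1,\bw_2\in B_0$, and let $\varphi_{(s)}$ correspond to $(1-s)\bw_1+s\bw_2$. Then
\[
\bff\circ\varphi_{(1)}-\bff\circ\varphi_{(0)}=\int_0^1\big((\nabla\bff)\circ\varphi_{(s)}\big)\,\cT(\bw_2-\bw_1)\dd s.
\]
By Lemma \ref{comp}, $\bw\mapsto\bff\circ\varphi$ is $C^1$ with values in $\F$. In the same way $\bw\mapsto\chi\circ\varphi$ is $C^1$ with values in $C(\Qb)$. Together with Lemma \ref{change}(b), this shows that $\mathcal M$ is $C^1$ near $(0,\bU^*)$. At that point $\mathcal M=0$ and $\partial_\bw\mathcal M=\cL$, while $\partial_\bV\mathcal M$ is multiplication by $-\chi$.

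By Lemma \ref{iso} and the implicit function theorem, there are closed balls $B\subset\F$ about $\bU^*$ and $B_1\subset B_0$ about $0$ such that, for each $\bV\in B$, the equation $\mathcal M(\bw,\bV)=0$ has exactly one solution $\bw_\bV\in B_1$. The map $\bV\mapsto\bw_\bV$ is differentiable at $\bU^*$, with derivative $\be\mapsto\cL^{-1}(\chi\be)$. It also preserves weak convergence. Indeed, let $\bV_n\weak\bV$ in $B$, and let $\bw\in B_1$ be the weak limit of a subsequence of $\bw_{\bV_n}$. Lemmas \ref{change}(c) and \ref{comp} allow us to pass to the limit in distributions and obtain $\mathcal M(\bw,\bV)=0$. Hence $\bw=\bw_\bV$.

Since $\varphi(t)$ is a bijection of $\Ob$, the pair $(\rho[\bw],\bu[\bw])$ satisfies \eqref{pointwise} if and only if the functions
\[
\hat g_i(\bw)=g_i\big(t,\varphi,\rho^*/J,\bu^*+\bw,\nabla(\bu^*+\bw)A\big)\in C(\Qb)
\]
are nonpositive. Each argument of $g_i$ is a completely continuous and differentiable function of $\bw$ with values in $C(\Qb)$. Hence $\hat g_i$ is completely continuous and differentiable at $0$, and its derivative is \eqref{dg}.

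Let $Z=X\times C(\Qb)^N$ and $\cC=W\times\{b\in C(\Qb):b\le0\}^N$, a set of finite codimension. With $\bw=\bw_\bV$, put
\[
\Phi_0(\bV)=G(\rho[\bw],\bu[\bw]),\qquad\Phi(\bV)=\big(F(\rho[\bw],\bu[\bw]),(\hat g_i(\bw))_{i\le N}\big),\qquad j(\bV)=J^{1-2\alpha}.
\]
By the above and Lemmas \ref{change}(c) and \ref{back}, these maps are completely continuous on $B$ and differentiable at $\bU^*$. Suppose that $\bV\in\Uad\cap B$ and $\Phi(\bV)\in\cC$. By invariance of $\cK$, the control \eqref{moved} belongs to $\Uad$, so $(\rho[\bw],\bu[\bw],\bU)\in\Aad$. Its cost is $I(\bV)$, because $\int_{Q_T}|\bU|^2=\int_{Q_T}J^{1-2\alpha}|\bV|^2$. For $\bV=\bU^*$ we recover the optimal triple. Thus Theorem \ref{rule} applies.

The normal cone to $\cC$ at $\Phi(\bU^*)$ consists of the tuples $(a,\nu_1,\dots,\nu_N)$ with $a\in N_W(F(\rho^*,\bu^*))$, $\nu_i\ge0$ and $\int\hat g_i(0)\dd\nu_i=0$. After normalization this gives \eqref{slack}. The right-hand side of \eqref{adj2} is a bounded linear functional $\Lambda$ on $\E_0$. By Lemma \ref{iso}, equation \eqref{adj2} has the unique solution $\bxi=-(\cL^*)^{-1}\Lambda\in\F^*=L^{r'}_t(L^{q'}_x)$. The derivative of $J^{1-2\alpha}$ at $\bw=0$ is $(1-2\alpha)\diver\bet$. By Lemma \ref{back} and the chain rule, \eqref{ruleineq} therefore becomes
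\[
\Lambda\big(\cL^{-1}(\chi(\bV-\bU^*))\big)+\frac\lambda2\int_{Q_T}\big(|\bV|^2-|\bU^*|^2\big)\ge0\qquad\text{for all }\bV\in\Uad.
\]
The first term equals $-\int_{Q_T}\chi\bxi\cdot(\bV-\bU^*)$. So \eqref{integral} holds, and \eqref{pmp}, \eqref{pmpx} follow as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dens}]
Suppose that $\lambda=0$ and $\bxi=0$, and put $\nu=\rho^*(\nu_1-\nu_2)$. Let $\theta\in C^\infty([0,T])$ vanish near $0$, and let $\boldsymbol\zeta\in C^\infty(\Ob;\R^3)$ vanish on $\partial\Om$. Then $\bw=D(\theta\boldsymbol\zeta)$ belongs to $\E_0$ and $\cT\bw=\theta\boldsymbol\zeta$. Hence \eqref{adj2} gives $\int\theta\diver\boldsymbol\zeta\dd\nu=0$.

Fix $t_0\in(0,T]$. By conservation of mass and connectedness, $\rho^*(t_0)$ takes a value in $(\rho_-,\rho_+)$ somewhere in $\Om$. So $\nu$ vanishes on $\Delta\times\Om_0$, for a neighborhood $\Delta$ of $t_0$ in $(0,T]$ and a ball $\Om_0\subset\Om$. Any $b\in C^\infty(\Ob)$ can be smoothly modified inside $\Om_0$ so as to have mean zero. A smooth function of mean zero is the divergence of a smooth field vanishing on $\partial\Om$, by regularity for the Stokes problem \cite[Chapter I, Section 2]{temam}. Thus $\int\theta b\dd\nu=0$ for every $b\in C^\infty(\Ob)$ and every $\theta$ supported in $\Delta$.

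It follows that $\nu=0$ on $(0,T]\times\Ob$. The constraints are inactive at $t=0$, so $\nu=0$. Since $\nu_1$ and $\nu_2$ have disjoint supports, both vanish. This contradicts \eqref{slack}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
The pair $(\widetilde\rho,\widetilde\bu)$ is a strong solution for its own initial data; note that \eqref{mom} makes $\bff$ continuous. So \eqref{Pest} and the unique solvability of \eqref{weakadj} in Theorem \ref{sens} hold for $\widetilde P$. The difference $(z,\bv)$ of the states for $\bV$ and $\bU^*$ belongs to $\cZ$ and satisfies $\widetilde P(z,\bv)=(0,\bV-\bU^*)$. Hence the control-to-state map is affine and continuous from $L^2_t(L^2_x)$ to $Y$. Bounded sets in the class \eqref{linclass} are relatively compact in $Y$ by \cite[Corollary 4]{simon}, so this map is completely continuous.

Apply Theorem \ref{rule} with $r_0=q_0=2$, $\Phi_0=G(\rho,\bu)$, $\Phi=F(\rho,\bu)$, $j=1$ and $\cC=W$. By \eqref{weakadj}, $\ell(z,\bv)=-\int_{Q_T}\bxi\cdot(\bV-\bU^*)$. Thus \eqref{ruleineq} is again \eqref{integral}, and we conclude as in the proof of Theorem \ref{main1}.
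\end{proof}

\section{Existence of optimal controls}
A pointwise bound on the velocity gradient is among the constraints covered by Theorem \ref{main2}. We show that it also guarantees an optimal strong solution, without smallness of the data or of $T$, when the control set is closed, bounded and convex and an admissible triple exists.

\begin{theorem}\label{exist}
Let $\cK$ be closed, bounded and convex in $L^q_x$. Suppose that \eqref{pointwise} implies $|\nabla\bu|\le M_0$ on $\Qb$ for a constant $M_0$, and that $\Aad\ne\emptyset$. Then \eqref{P} has an optimal solution.
\end{theorem}
\begin{proof}
Let $(\rho_n,\bu_n,\bU_n)$ be a minimizing sequence, with flows $\gamma^n$. The controls are bounded in $\F$. The functions $\bu_n$, $\nabla\bu_n$, $\rho_n$ and $1/\rho_n$ are uniformly bounded, by the no-slip condition and \eqref{rhoformula}. The flows are uniformly Lipschitz in all their variables. The functions $\hat\rho_n(t,y)=\rho_n(t,\gamma^n_{t,0}(y))$ are uniformly Lipschitz in $t$.

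We claim that $\bu_n$ is bounded in $\E$. Let $T_*$ be the supremum of those $\tau\in[0,T]$ for which $\sup_n\|\bu_n\|_{\E(\tau)}<\infty$, with $\tau=0$ included. If $\tau=0$ or $\tau<T_*$, then \eqref{gradrho} bounds $\rho_n(t)$ in $W^{1,q}_x$, hence in a H\"older space, uniformly for $t\le\tau$. Together with the Lipschitz bound in time, this makes $\hat\rho_n$ equicontinuous on $[0,T_*]\times\Ob$. Now $\rho_n(t,x)=\hat\rho_n(t,\gamma^n_{0,t}(x))$. Hence the functions
\[
\varrho_n(t,x)=\rho_n(\min\{t,T_*\},x)
\]
are relatively compact in $C(\Qb)$ and bounded away from zero. So \eqref{mrest} holds for all $\varrho_n$ with one constant $C_*$. By the same representation of $\rho_n$, there is $\delta>0$ such that $|\rho_n-\varrho_n|\le1/(2C_*)$ for all $n$ and all $t\le T_1:=\min\{T,T_*+\delta\}$.

The function $\bv_n=\bu_n-\bu_0\in\E_0$ solves
\[
\varrho_n\Pt\bv_n-L\bv_n=(\varrho_n-\rho_n)\Pt\bv_n-p'(\rho_n)\nabla\rho_n+\big[L\bu_0-\rho_n\bu_n\cdot\nabla\bu_n+\rho_n\bff+\chi\bU_n\big].
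\]
The bracket is bounded in $\F$. We apply \eqref{mrest}, absorb the first term on the right, and use \eqref{gradrho} to get
\[
\|\bv_n\|^r_{\E(t)}\le C+C\int_0^t\|\bv_n\|^r_{\E(s)}\dd s,\qquad t\le T_1.
\]
By Gr\"onwall's lemma, $\bu_n$ is bounded in $\E(T_1)$. Hence $T_1\le T_*$, which forces $T_1=T$. This proves the claim.

Along a subsequence, $\bU_n\weak\bU^*$ in $\F$ and $\bu_n\weak\bu^*$ in $\E$. The set $\Uad$ is closed and convex, so $\bU^*\in\Uad$. By \eqref{emb}, $\bu_n\to\bu^*$ in $C_t(C^1_x)$. By \eqref{rhoformula}, $\rho_n$ converges uniformly to the solution $\rho^*$ of \eqref{mass} with velocity $\bu^*$. These convergences allow us to pass to the limit in \eqref{mom} and in \eqref{pointwise}. They also imply convergence in $Y$, so \eqref{state} holds in the limit and $G(\rho_n,\bu_n)\to G(\rho^*,\bu^*)$. The control cost is weakly lower semicontinuous. Therefore $(\rho^*,\bu^*,\bU^*)$ is optimal.
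\end{proof}

\appendix
\section{Proof of Theorem \ref{stab}}
\subsection{Uniqueness}
Let $(\rho,\bu)$ and $(\rho^*,\bu^*)$ be strong solutions on an interval $[0,\tau]$ with the same data and force. Apply Lemma \ref{energy} on that interval to
\[
(z,\bv)=(\rho-\rho^*,\bu-\bu^*),\qquad c=\int_0^1p'(\rho^*+sz)\dd s.
\]
Subtracting the two systems shows that $e_1=0$ and $\be_2=0$. Hence the solutions coincide.

\subsection{Existence and continuous dependence}
By Lemma \ref{change}(a), it is enough to solve \eqref{lagmom}. Its right-hand side need not be Lipschitz in $\bw$, since $\bff$ and $\bh$ are only in $\F$. It is compact, however, and we use the Leray-Schauder degree \cite[Chapter 2]{deimling}.

Put $\be^*=\cN(0)=\rho^*\bff+\bh^*$, and let $B_\delta^*$ be the closed ball of radius $\delta$ about $\be^*$ in $\F$. By Lemmas \ref{change}(b) and \ref{iso} and the inverse function theorem, there are $\delta_0>0$ and a continuous map $\be\mapsto\bw_\be$ from $B^*_{\delta_0}$ to $B_0$ with $\cN(\bw_\be)=\be$ and $\bw_{\be^*}=0$. Let $\varphi_\be$ and $J_\be$ correspond to $\bw_\be$, and define
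\[
\Theta_\bh(\be)=\rho^*(\bff\circ\varphi_\be)+J_\be(\bh\circ\varphi_\be).
\]
A fixed point of $\Theta_\bh$ gives a strong solution with force $\bh$. By Lemmas \ref{change}(c) and \ref{comp}, $\Theta_\bh$ is continuous and has relatively compact range in $\F$. Moreover,
\begin{equation}\label{close}
\|\Theta_\bh(\be)-\Theta_{\bh^*}(\be)\|_\F\le C_0\|\bh-\bh^*\|_\F\qquad\text{for all }\be\in B^*_{\delta_0}.
\end{equation}

For $0\le\tau\le T$, let $\Theta^\tau(\be)$ equal $\Theta_{\bh^*}(\be)$ on $(0,\tau)$ and $\be^*$ on $(\tau,T)$. As $r<\infty$, this is a compact homotopy from the constant map $\be^*$ to $\Theta_{\bh^*}$. Suppose that $\be=\Theta^\tau(\be)$. Then $(\rho[\bw_\be],\bu[\bw_\be])$ solves \eqref{NS} on $(0,\tau)$ with force $\bh^*$, so it equals $(\rho^*,\bu^*)$ there. The two flows then agree, and Lemma \ref{change}(a) gives $\varphi_\be=\id$ on $[0,\tau]$. Hence $\be=\be^*$.

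Thus, for every $\delta\in(0,\delta_0]$, the homotopy has no fixed point on $\partial B^*_\delta$, and $\id-\Theta_{\bh^*}$ has degree one on $B^*_\delta$ with respect to $0$. By compactness of $\Theta_{\bh^*}$,
\[
c_\delta:=\inf_{\be\in\partial B^*_\delta}\|\be-\Theta_{\bh^*}(\be)\|_\F>0.
\]
If $C_0\|\bh-\bh^*\|_\F<c_\delta$, then \eqref{close} and the linear homotopy show that $\id-\Theta_\bh$ also has degree one. So $\Theta_\bh$ has a fixed point in $B^*_\delta$. We take $B$ to be the closed ball of radius $c_{\delta_0}/(2C_0)$ about $\bh^*$. For each $\bh\in B$ the strong solution exists and equals $(\rho[\bw],\bu[\bw])$ for some $\bw\in B_0$.

To prove (i), let $\bh_n\weak\bh$ in $B$, with corresponding $\bw_n\in B_0$. Every subsequence has a further subsequence along which $\bw_n\weak\bw\in B_0$. For a test field $\boldsymbol\zeta$,
\[
\int_{Q_T}J_n(\bh_n\circ\varphi_n)\cdot\boldsymbol\zeta=\int_{Q_T}\bh_n\cdot(\boldsymbol\zeta\circ\psi_n)\to\int_{Q_T}\bh\cdot(\boldsymbol\zeta\circ\psi)=\int_{Q_T}J(\bh\circ\varphi)\cdot\boldsymbol\zeta.
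\]
With Lemmas \ref{change}(c) and \ref{comp}, this shows that $\bw$ solves \eqref{lagmom} with force $\bh$, and that the states converge in $Y$ to $(\rho[\bw],\bu[\bw])$. By uniqueness the limit is independent of the subsequence, which proves (i).

To prove (ii), note that $\delta$ above was arbitrary. So the fixed points can be chosen with $\bw\to0$ in $\E_0$ as $\bh\to\bh^*$. Lemma \ref{change}(c) gives the convergence of $\bu$ in $C_t(C^1_x)$ and the uniform convergence of $\rho$. Next,
\[
\nabla\rho=\big(A^T\nabla(\rho^*/J)\big)\circ\psi,\qquad\dot\bu=\big(D(\bu^*+\bw)\big)\circ\psi.
\]
The functions being composed with $\psi$ converge to $\nabla\rho^*$ in $L^\infty_t(L^q_x)$ and to $\dot\bu^*$ in $\F$, respectively. The set $\{\nabla\rho^*(t):0\le t\le T\}$ is compact in $L^q_x$, and $\psi\to\id$ uniformly. Lemma \ref{comp} now gives $\nabla\rho\to\nabla\rho^*$ in $C_t(L^q_x)$ and $\dot\bu\to\dot\bu^*$ in $\F$. \qed

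\end{document}
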